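# The price of exact quantization when the horizon grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère showed that the continuous costs of a multistage stochastic linear problem with finitely supported constraints can be replaced, without error, by finitely many scenarios. We determine the price of this replacement when the dimension is fixed and the horizon $T$ is not. Our lower bounds hold in a sufficiently large fixed dimension, with deterministic constraints and at most one random cost coefficient per stage, uniform on an interval. A quantization that is exact at all states, with atoms in that interval, can need $2^{2^{\Omega(T)}}$ atoms. The optimal value can be a fraction with $2^{2^{\Omega(T)}}$ digits. Deciding its sign is complete for exponential time with polynomially many rounds of majority voting, and in particular is NEXP-hard. With finitely supported noise the same problem lies in EXP. These results concern exact solution only.

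## 1. Introduction

### 1.1. Multistage stochastic linear programming

A multistage stochastic linear problem (MSLP) is given by an initial state $x_0$ and independent random data $\boldsymbol\xi_t=(\boldsymbol c_t,\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$, $t=1,\dots,T$. Its cost-to-go functions are $V_{T+1}\equiv0$ and

$$
V_t(x):=\mathbb E\big[\hat V_t(x,\boldsymbol\xi_t)\big],\qquad
\hat V_t(x,\xi):=\min_{y\in\mathbb R^{n_t}}\{c^\top y+V_{t+1}(y)\mid Ay+Bx\leqslant b\}.
$$

Its optimal value is $\mathrm{val}:=V_1(x_0)$.

We assume that all data are rational and that the constraints include $y\in[0,1]^{n_t}$. The triple $(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$ is drawn from an explicit finite list of scenarios. In each scenario, $\boldsymbol c_t$ is uniform on a box, whose sides may be points. The *sign problem* is to decide whether $\mathrm{val}<0$.

The *width* of an MSLP is the largest number of variables or constraints in a stage. We call an MSLP *simple* if:

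- its constraints are deterministic;
- every stage is feasible for every previous state in the unit cube;
- every stage has at most one random cost coefficient, which is uniform on an interval.

### 1.2. Exact quantization and the horizon

A *quantization* of $\boldsymbol\xi_t$ is a finitely supported $\check{\boldsymbol\xi}_t$ with values in the convex hull of the support of $\boldsymbol\xi_t$. Conditional expectations on a finite partition are the main example. A quantization is *uniformly exact* if $V_t(x)=\mathbb E[\hat V_t(x,\check{\boldsymbol\xi}_t)]$ for all $x$.

Forcier, Gaubert and Leclère [FGL24] construct such quantizations from iterated chamber complexes. They deduce polynomial-time algorithms when the horizon, the recourse dimensions and the number of constraint scenarios are fixed. In that regime, uniform costs are as tractable as discrete ones.

When $T$ is part of the input, a problem with finitely supported noise is a linear program of exponential size, so its sign problem is in EXP. This suggests two questions.

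1. In fixed dimension, does an exact quantization of singly exponential size always exist?
2. By quantization or any other method, is a problem with continuous costs as easy to solve exactly as a finitely supported one?

### 1.3. Contribution

The answer to the first question is no. Below, $W$ is a sufficiently large absolute constant.

**Theorem 1.** *For every $j\geqslant2$ there is a simple MSLP of width at most $W$, horizon $O(j)$ and coefficients of $O(j)$ bits such that:*

1. *every uniformly exact quantization of its first stage has at least $2^{2^j-2}-1$ atoms;*
2. *its optimal value is a rational number whose reduced denominator has $\Omega(2^{2^j})$ binary digits.*

*In particular, every rational linear program with the same optimal value has encoding length $2^{\Omega(2^j)}$.*

The second question is answered by a completeness result. The relevant class consists of the languages decided by uniform majority circuits of doubly exponential size and polynomial depth.

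**Definition.** A language $\mathcal L$ is in $\mathrm{CEXP(poly)}$ if there are a polynomial $m=m(|w|)\geqslant1$ and a Boolean function $\Phi$, computable in time $2^{\mathrm{poly}(|w|)}$, with the following property. Put $N=2^m$ and $a_0\equiv0$. For $1\leqslant k\leqslant m$ and $g\in\{0,1\}^N$, put

$$
\mu_k(g):=2^{-N}\sum_{h\in\{0,1\}^N}\Phi\big(w,k,g,h,a_{k-1}(h)\big),\qquad a_k(g):=\mathbf 1_{\mu_k(g)>1/2}.\tag{1}
$$

Then $w\in\mathcal L$ if and only if $a_m(0^N)=1$.

Using $a_1(0^N)$ instead defines PEXP, the exponential-time version of PP. We have

$$\mathrm{EXP}\subseteq\mathrm{NEXP}\subseteq\mathrm{PEXP}\subseteq\mathrm{CEXP(poly)}\subseteq\mathrm{EXPSPACE}.$$

The class is the analogue, for threshold computation [PS88], of Berman's class for the theory of real addition [Ber80]. All our reductions are polynomial-time many-one reductions.

**Theorem 2.** *The sign problem is $\mathrm{CEXP(poly)}$-complete. It remains so for simple problems of width at most $W$.*

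**Theorem 3.** *The sign problem is PEXP-hard for problems of width at most $W$ with deterministic constraints, in which a single cost coefficient is uniform on an interval and every other random coefficient takes two values.*

Thus, unless $\mathrm{EXP}=\mathrm{NEXP}=\mathrm{PEXP}$, one continuous coefficient in the whole problem makes exact solution strictly harder than it is for finitely supported noise.

### 1.4. Earlier and new complexity results

Two-stage problems are $\sharp P$-hard [DS06, HKW16]. Dyer and Stougie [DS06] also prove PSPACE-hardness of a multistage model with decision-dependent distributions. No reduction that uses only finitely supported noise can give hardness beyond EXP. We know of no earlier lower bound beyond that level for MSLP.

The closest work is by Buchheim [Buc26]. He proves $\sharp P$-hardness of two-stage problems with one uniform random variable in the constraints and a second stage of unbounded size. He encodes bit strings as vertices of a polygon with a small extended formulation. We use the same kind of encoding. Here the strings are exponentially long, the dimension is fixed, only the costs are random, and the counting is nested.

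In fixed dimension, dual dynamic programming has iteration bounds polynomial in $T$ and $1/\varepsilon$ under Lipschitz assumptions [Lan22, ZS22, Lec26]. There is no conflict with our results, since the optimal values of our instances are doubly exponentially small.

Several ingredients are borrowed:

- Composing a relation with itself through a single recursive call goes back to [SM73], and underlies the doubly exponential bounds of [DH88].
- Our polygon is built by reflections [BN01, KP11], in a form related to the tent-map expansion of $x^2$ [Yar17].
- Storing stacks in real numbers is classical [Moo90].
- Eliciting nested counts by a quadratic scoring rule is the idea of Azar and Micali's rational proofs [AM12].

Our task is to realize such a protocol in a convex problem, where the decision maker can give fractional answers and also controls the sampling.

### 1.5. Structure and notation

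Section 2 develops the polyhedral tools, and Section 3 proves Theorem 1. Section 4 proves the hardness statements, and Section 5 the matching upper bound.

Norms and distances are taken in $\ell_\infty$, and $x^+=\max(x,0)$. A dimension, width or number of objects is *bounded* if it is at most an absolute constant.

## 2. Polyhedral tools

### 2.1. Operations on simple problems

A *program* is a simple MSLP whose initial state is a parameter in the unit cube. We identify it with its function $V_1$. We use three operations.

1. **Prepending a stage.** This covers partial minimization, adding an affine function, and composing with an affine map between cubes.
2. **Multiplying all costs** by a positive rational.
3. **Adding two programs.** To obtain $F(z)+G(z')$, run $F$ while copying $z'$ from stage to stage, then run $G$.

Horizons add under these operations. Only the third enlarges existing stages, and only those of $F$. In every recursion below, the program of the previous level is used once, in last position. The other sums are nested to bounded depth. Hence all our programs have bounded width.

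To evaluate a program $G$ at two points with one copy of it, let $\boldsymbol c$ be uniform on $[-1,1]$ and set

$$
\mathrm{Br}\,G(z^1,z^2):=\frac14+\mathbb E\min_{\lambda,y}\big\{\boldsymbol c\lambda+G(y)\;\big|\;\|y-z^1\|\leqslant\lambda,\ \|y-z^2\|\leqslant1-\lambda\big\}.
$$

Here and below, all variables range over unit cubes.

**Lemma 4 (Branching).**

1. *$\mathrm{Br}\,G(z^1,z^2)\leqslant\frac12\big(G(z^1)+G(z^2)\big)$.*
2. *If $G\geqslant\varphi_1$ and $G\geqslant\varphi_2$, where the $\varphi_i$ are $\Lambda$-Lipschitz with $\Lambda\leqslant1$, then $\mathrm{Br}\,G(z^1,z^2)\geqslant\frac12\big(\varphi_1(z^1)+\varphi_2(z^2)\big)-\Lambda^2/2$.*
3. *If $G\geqslant\varphi\geqslant0$, where $\varphi$ is $1$-Lipschitz, then $\mathrm{Br}\,G(z^1,z^2)\geqslant\frac14\big(\varphi(z^1)+\varphi(z^2)\big)$.*

*All three statements also hold if $\boldsymbol c$ is uniform on $\{-\frac12,\frac12\}$.*

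*Proof.* Write the constant $\frac14$ as $\mathbb E(-\boldsymbol c)^+$. Put $(i,\lambda')=(1,\lambda)$ if $c>0$, and $(i,\lambda')=(2,1-\lambda)$ otherwise. The objective becomes $|c|\lambda'+G(y)$, and $\|y-z^i\|\leqslant\lambda'\leqslant 1$. The index $i$ is uniform and independent of $|\boldsymbol c|$.

For (1), take $\lambda'=0$ and $y=z^i$. For (2), the objective is at least $\varphi_i(z^i)-(\Lambda-|c|)^+$. For (3), we have $G(y)\geqslant|c|\varphi(y)\geqslant|c|(\varphi(z^i)-\lambda')$, so the objective is at least $|c|\varphi(z^i)$. Both laws satisfy $\mathbb E|\boldsymbol c|=\frac12$ and $\mathbb E(\Lambda-|\boldsymbol c|)^+\leqslant\Lambda^2/2$. ∎

**Lemma 5 (Small weights).** *For every integer $n\geqslant0$ there is a program $Z_n$ with $Z_n(x,y)\geqslant|y-2^{-n}x|$ and $Z_n(x,2^{-n}x)=0$. Its horizon and the bit length of its coefficients are $O(\log(n+2))$.*

*Proof.* Start from $Z_0(x,y)=|y-x|$ and follow the binary expansion of $n$, using

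$$
Z_{n+1}(x,y)=Z_n(x/2,y),\qquad Z_{2n}(x,y)=8\min_v\mathrm{Br}\,Z_n\big((x,v),(v,y)\big).
$$

Lemma 4(3), with $\varphi(x,y)=\frac12|y-2^{-n}x|$, gives

$$Z_{2n}(x,y)\geqslant\min_v\big(|v-2^{-n}x|+|y-2^{-n}v|\big)\geqslant|y-2^{-2n}x|.$$

Lemma 4(1) shows that $Z_{2n}(x,2^{-2n}x)=0$. ∎

Whenever $|a|\leqslant C$, we have $\min_y\,[ay+CZ_n(x,y)]=2^{-n}ax$. Hence *a bounded number of cost terms in a prepended stage, including the random term, may carry weights $2^{-n}$ with $n$ written in binary*. We use this freely.

### 2.2. Testing membership in a polytope

**Definition.** Let $S\subseteq[0,1]^d$ be a nonempty polytope, with $d$ bounded, and let $\beta\geqslant1$. A program $H$ is a *$\beta$-test* of $S$ if:

- $S=\{z\mid Mz\leqslant b\}$ for an integer matrix $M$ with entries at most $2^\beta$ in absolute value, and any number of rows;
- $H=0$ on $S$, and $H\geqslant2^{-\beta}\operatorname{dist}(\cdot,S)$ on the cube.

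We use Hoffman's bound in the form given in [CGST86]. If the integer matrix $M$ has $d$ columns and subdeterminants at most $\Delta$ in absolute value, and $Q=\{z\mid Mz\leqslant b\}\neq\emptyset$, then

$$\operatorname{dist}(z,Q)\leqslant d\,\Delta\,\|(Mz-b)^+\|.$$

In our setting $d\Delta=2^{O(\beta)}$, whatever the number of rows and the right-hand side.

A point $z$ of the cube violates each inequality of $S$ by at most $d\,4^\beta H(z)$. So there is a power of two $K=2^{O(\beta)}$, $K\geqslant1$, with the following property. If $S'\ne\emptyset$ is obtained from $S$ by fixing or bounding some coordinates, possibly none, and $z$ violates these new conditions by at most $v$, then

$$
\operatorname{dist}(z,S')\leqslant K\big(H(z)+v\big).\tag{2}
$$

**Lemma 6.** *Assume that the polytopes below are nonempty and lie in cubes of bounded dimension.*

1. *A polytope given by a bounded number of inequalities with $\beta$-bit coefficients has an $O(\beta)$-test of horizon one.*
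2. *Given $\beta$-tests of a bounded number of polytopes $S_i$ and lists of coordinates $I_i$, the polytope $\{z\mid\exists y\ \forall i,\ (z,y)_{I_i}\in S_i\}$ has an $O(\beta)$-test. Its horizon is the sum of the given horizons plus $O(1)$.*
3. *Given a $\beta$-test of a relation $R\subseteq[0,1]^d\times[0,1]^d$, its $2^j$-fold composition has a $2^{O(j)}\beta$-test with $O(j)$ additional stages.*

*Proof.* (1) Take the distance to the polytope.

(2) Take $H(z)=\min_y\sum_iH_i((z,y)_{I_i})$. At a minimizer, the joint system in $(z,y)$ is violated by at most $2^{O(\beta)}H(z)$. Hoffman's bound, followed by projection, gives the required lower bound on $H$. Fourier–Motzkin elimination of the boundedly many variables $y$ gives a matrix with entries at most $2^{O(\beta)}$.

(3) If $H$ tests $R$, set $H'(u,w)=\min_v\mathrm{Br}\,H((u,v),(v,w))$. By Lemma 4, $H'$ vanishes on $R\circ R$ and

$$H'(u,w)\geqslant2^{-\beta-2}\min_v\big[\operatorname{dist}((u,v),R)+\operatorname{dist}((v,w),R)\big].$$

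As in (2), $H'$ is an $O(\beta)$-test of $R\circ R$. Repeat $j$ times. ∎

### 2.3. A polygon with doubly exponentially many vertices

Identify $\{0,1\}^N$ with $D_N:=\{i2^{-N}\mid0\leqslant i<2^N\}$ by binary expansion. Put

$$
P(x):=(x,x^2),\qquad\Pi_N:=\operatorname{conv}P(D_N).
$$

For a polygon $\Pi$, write $\widehat\Pi:=\{(\lambda,\lambda p)\mid\lambda\in[0,1],\ p\in\Pi\}$.

**Lemma 7.** *For $N=2^j$, the graph of $x\mapsto2^{-N}x$ and the polytopes $\widehat\Pi_N$ and $\Pi_N$ have $2^{O(j)}$-tests of horizon $O(j)$, with coefficients of $O(1)$ bits.*

*Proof.* The graph is the $N$-fold composition of the graph of $x\mapsto x/2$.

Let $\Pi'_n=\operatorname{conv}P(D_n\cup\{1\})$. We claim that

$$
\Pi'_n=\{(x,\ x-t/2+r/4)\mid(t,r)\in\Pi'_{n-1},\ t/2\leqslant x\leqslant1-t/2\}.
$$

The right-hand side is convex. It is the union of the segments joining $(t/2,r/4)$ to $(1-t/2,1-t+r/4)$. It is therefore the convex hull of two affine images of $\Pi'_{n-1}$. These two affine maps send $P(t)$ to $P(t/2)$ and to $P(1-t/2)$, which proves the claim.

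Let $R$ relate $(\lambda,x,q)$ to $(\lambda,t,r)$ when $t/2\leqslant x\leqslant\lambda-t/2$ and $q=x-t/2+r/4$. By the claim, $\widehat{\Pi'_N}$ is the preimage of $\widehat{\Pi'_0}=\{0\leqslant x=q\leqslant\lambda\leqslant1\}$ under the $N$-fold composition of $R$.

The inequality $q\leqslant x-2^{-N}x$ cuts $\Pi'_N$ along the diagonal from $P(0)$ to $P(1-2^{-N})$. Imposing it gives $\widehat\Pi_N$, and then $\lambda=1$ gives $\Pi_N$. Lemma 6 applies to each of these steps. ∎

## 3. A counterexample to small exact quantizations

*Proof of Theorem 1.* Let $N=2^j$ and $J=2^N$. Let $H$ be the test of $\Pi_N$ from Lemma 7, let $K$ be as in (2), and put $\theta=1/(2K)$. With $\boldsymbol c$ uniform on $[0,1]$, consider

$$
V_1(x)=\mathbb E\min_{p\in[0,1]^2}\big\{\theta(\boldsymbol c\,p_2-p_1)+H(p)\mid p_1\leqslant x\big\},\qquad x_0=1.
$$

Since $\log_2(1/\theta)=2^{O(j)}$, Lemmas 5 and 7 give a program of the required size.

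By (2), every feasible $p$ is within $KH(p)$ of a feasible point of $\Pi_N$. The function $cp_2-p_1$ is $2$-Lipschitz for $c\in[0,1]$, so the minimum is attained in $\Pi_N$. As $c\geqslant0$, it is attained on the lower boundary.

From $P(l/J)$ to $P((l+1)/J)$, the function $cp_2-p_1$ changes by $\frac1J\big(\frac{(2l+1)c}J-1\big)$. These increments are nondecreasing in $l$. Hence, for $0\leqslant i<J$,

$$
\hat V_1(i/J,c)=-\frac\theta J\sum_{l=0}^{i-1}\Big(1-\frac{(2l+1)c}J\Big)^+.\tag{3}
$$

Let $I$ be the set of odd integers in $(J,2J-3]$, so that $|I|=J/2-1$.

(1) Let $\check{\boldsymbol c}$ be a uniformly exact quantization with $k$ atoms. Taking successive differences in (3) gives

$$\mathbb E(b-\check{\boldsymbol c})^+=\mathbb E(b-\boldsymbol c)^+=b^2/2\qquad\text{for }b=J/n,\ n\in I.$$

The left-hand side is affine in $b$ on each of $k+1$ intervals covering $\mathbb R$. On each of them it equals $b^2/2$ at most twice. Thus $2(k+1)\geqslant J/2-1$, and so $k\geqslant J/4-1$.

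(2) We have $\mathrm{val}=V_1(1-1/J)$. The expectation $\mathbb E(1-n\boldsymbol c/J)^+$ equals $1-n/(2J)$ for $n<J$, and $J/(2n)$ for $n>J$. By (3),

$$\mathrm{val}=(\text{a dyadic rational})-\frac\theta2\sum_{n\in I}\frac1n.$$

A prime in $I$ divides no other element of $I$, and $\theta$ is a power of two. So every such prime divides the reduced denominator of $\mathrm{val}$. By the prime number theorem, their product is $e^{(1+o(1))J}$.

The last assertion follows because the optimal value of a rational linear program has encoding length polynomial in that of the program. ∎

## 4. Hardness of the sign problem

The reduction evaluates (1) from the top layer down. The decision maker announces $\mu_k(g)$. A random cost then induces her to select two random gates of the layer below, and she announces their values too. Her first announcement is scored against these two, and one of the two is checked recursively.

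### 4.1. Computing on vertices

We apply $P$ to tuples componentwise.

**Lemma 8.** *Let $N\leqslant2^j$, and let $f:D_N^5\to D_N^2$ be computed in at most $2^j$ steps by a Turing machine with description $\pi$. There is a polytope $\Gamma_f\subseteq[0,1]^{10}\times[0,1]^4$ whose fiber above $P(x)$ is $\{P(f(x))\}$ for every $x\in D_N^5$. A $\beta$-test of $\Gamma_f$ of bounded width, together with $\beta$ in binary, can be constructed in time polynomial in $|\pi|$ and $j$.*

*Proof.* Fix a universal machine with a bounded number $r$ of binary stacks. A stack holds a finite string followed by zeros, read as a dyadic number in $[0,1)$ with the top bit first. A step pops one bit from each stack, changes the state, and pushes at most two bits on each stack.

Start the machine with a self-delimiting code of $(\pi,N)$ on one stack and the arguments on five others. Within $2^{j'}$ steps, where $j'=\mathrm{poly}(|\pi|,j)$, it reaches a stationary configuration in which two designated stacks hold $f(x)$. Taking $j'$ large enough, all stack contents stay in $D_{N'}$, where $N'=2^{j'+1}$.

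Encode a configuration with state $s$ and stacks $x_1,\dots,x_r$ as $(e_s,P(x_1),\dots,P(x_r))$, where $e_s$ is a unit vector. By strict convexity of $x^2$, no encoding is a convex combination of other encodings.

Let $\tau$ range over the boundedly many choices of a state and of popped bits, and let $y$ denote the stack contents after popping. Since $P(ay+b)$ is affine in $P(y)$, the encodings before and after a step of type $\tau$ form an affine function $E_\tau(P(y))$. Put

$$R:=\operatorname{conv}\bigcup_\tau E_\tau(\Pi_{N'}^r).$$

By Balas's formulation [Bal98], $R$ consists of the points $\sum_\tau\widehat E_\tau(\lambda_\tau,p_\tau)$ with $\sum_\tau\lambda_\tau=1$ and $(\lambda_\tau,p_{\tau,i})\in\widehat\Pi_{N'}$ for all $\tau,i$. Here $\widehat E_\tau$ is the homogenization of $E_\tau$. Lemmas 6 and 7 give a test of $R$.

The polytope $R$ is a convex hull of encoded transitions, including all transitions from configurations with stacks in $D_{N'}$. By the extremality noted above, the fiber of $R$ above such an encoded configuration is exactly its encoded successor.

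Compose $R$ with itself $2^{j'}$ times, fix the initial state and the stacks other than the arguments, and project on the arguments and the outputs. This gives $\Gamma_f$, and Lemma 6 gives its test. ∎

### 4.2. The polytope of one layer

Fix $\Phi$, an input $w$ and a depth $r\leqslant m$. We construct an MSLP whose value is negative exactly when $a_r(0^N)=1$. Put

$$\delta=2^{-2N},\qquad D=D_{2N},\qquad\Pi=\Pi_{2N},\qquad\nu_k(g)=\mu_k(g)/2\in D,\qquad\nu_0\equiv0.$$

Thus $a_k(g)=1$ if and only if $\nu_k(g)>1/4$. Gates are elements of $D_N\subset D$. Each $u\in D$ splits into two $N$-bit halves $h^1,h^2\in D_N$.

We define a polytope $S_k$. A point $z$ has planar coordinates $\gamma$ (a gate), $\alpha$ (an announcement), $p$ (a sample), $\eta^1,\eta^2$ (sampled gates) and $\alpha^1,\alpha^2$ (their announcements). It also has scalar coordinates $X_1,X_2,Y_0,Y_1,Y_2,\ell_0,\ell_1,\ell_2$. The constraints are as follows.

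- $\alpha\in\Pi$ and $p\in\Pi$.
- $(p,\eta^1,\eta^2)$ lies in the polytope of Lemma 8 for $u\mapsto(h^1,h^2)$, with unused arguments set to zero.
- $X_1/2$ and $X_2/2$ are the first coordinates of the two outputs, above $(\gamma,\eta^1,\eta^2,\alpha^1,\alpha^2)$, in the polytope of Lemma 8 for
$$(g,h^1,h^2,\nu^1,\nu^2)\mapsto\big(\tfrac12\Phi(w,k,g,h^i,\mathbf 1_{\nu^i>1/4})\big)_{i=1,2}.$$
This map reads only the first $N$ bits of $g,h^1,h^2$.
- Each triple $(Y,X,x)$ among $(Y_0,X_1,X_2)$, $(Y_1,X_1,\alpha_1)$ and $(Y_2,X_2,\alpha_1)$ satisfies the McCormick inequalities $(X+x-1)^+\leqslant Y\leqslant\min(X,x)$. They force $Y=Xx$ when $X\in\{0,1\}$.
- $\ell_0=\delta p_1$, $\ell_1=\delta$ and $\ell_2=\delta\ell_1$.

Every point of $S_k$ with $p=P(u)$ has $\eta^i=P(h^i)$. Moreover, given $g$, $u$ and $\alpha\in\Pi$, exactly one point of $S_k$ has this $\alpha$ and

$$
\gamma=P(g),\qquad p=P(u),\qquad\alpha^i=P(\nu_{k-1}(h^i))\quad(i=1,2).\tag{4}
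$$

At that point, $X_i$ equals $\bar X_i:=\Phi(w,k,g,h^i,a_{k-1}(h^i))$.

Lemmas 6–8 construct tests $H_k$ of $S_k$ in polynomial time. Fix a power of two $K$, with $\log_2K\leqslant2^{\mathrm{poly}(|w|)}$, such that (2) holds for all of them.

### 4.3. Sampling and scoring

Define the affine functions

$$
\sigma_c(z):=p_2-2cp_1+\ell_0+\tfrac13-\tfrac12\ell_1+\tfrac16\ell_2,\qquad s(z):=4\alpha_2-2Y_1-2Y_2+Y_0.
$$

For $c\in[0,1]$, they are respectively $5$-Lipschitz and $9$-Lipschitz. On $S_k$, the first equals

$$\bar\sigma_c(p):=p_2-2cp_1+\delta p_1+(1-\delta)(2-\delta)/6.$$

At the points of $S_k$ satisfying (4), the second equals the $8$-Lipschitz function

$$\bar s(\alpha):=4\alpha_2-2\alpha_1(\bar X_1+\bar X_2)+\bar X_1\bar X_2.$$

Let $c$ be uniform on $[0,1]$, and put $u=\delta\lfloor c/\delta\rfloor$ and $\Delta=\operatorname{dist}(c,\delta\mathbb Z)$. Then $u$ is uniform on $D$, and $\mathbb P[\Delta<t]\leqslant2t/\delta$.

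**Lemma 9.** *Fix $k$ and $g$, and write $\nu=\nu_k(g)$.*

1. *$\mathbb E\,\bar\sigma_c(P(u))=0$, and $\bar\sigma_c(p)\geqslant\bar\sigma_c(P(u))+\Delta\|p-P(u)\|$ for all $p\in\Pi$.*
2. *$\mathbb E\,\bar s(P(\nu))=0$, and $\mathbb E\,\bar s(\alpha)\geqslant2\delta\|\alpha-P(\nu)\|-10\operatorname{dist}(\alpha,\Pi)$ for all $\alpha\in[0,1]^2$.*

*Proof.* We use the inequality $\|P(v)-P(v')\|\leqslant2|v-v'|$.

(1) Since $\mathbb E[c\mid u]=u+\delta/2$, we have

$$\mathbb E[u^2-2cu+\delta u]=-\mathbb E u^2=-(1-\delta)(2-\delta)/6.$$

For $v\in D$, treating $v\geqslant u+\delta$ and $v\leqslant u-\delta$ separately,

$$\bar\sigma_c(P(v))-\bar\sigma_c(P(u))=(v-u)(v+u+\delta-2c)\geqslant2\Delta|v-u|.$$

This proves the inequality at the vertices of $\Pi$. It extends to $\Pi$ by convexity of the norm.

(2) The halves $h^1,h^2$ are independent and uniform, so $\bar X_1,\bar X_2$ are independent with mean $2\nu$. Hence

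$$\mathbb E\,\bar s(\alpha)=4(\alpha_2-2\nu\alpha_1+\nu^2).$$

At a vertex $P(v)$ this equals $4(v-\nu)^2\geqslant2\delta\|P(v)-P(\nu)\|$. The bound extends to $\Pi$ by convexity. For a general $\alpha$, compare with a nearest point of $\Pi$, using the Lipschitz constants $8$ and $2\delta\leqslant2$. ∎

The use of two samples makes the truthful expected score exactly zero. Lower layers therefore add no unknown constant to the optimal value.

### 4.4. The Bellman recursion

Set

$$
\theta=\frac1{32K},\qquad\rho=\frac\delta{64K},\qquad\varepsilon_k=\omega\rho^k,\qquad\kappa=\frac{2^9K^3\omega^2}\delta,
$$

where $\omega$ is the largest power of two not exceeding $\delta^3\rho^r/(2^{11}rK^3)$. For $1\leqslant k\leqslant r$, these choices give

$$
17K\varepsilon_k\leqslant\tfrac12\delta\varepsilon_{k-1}\leqslant\omega\leqslant\frac1{8K},\qquad r\kappa\leqslant\tfrac14\delta^2\varepsilon_r.\tag{5}
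$$

Define $F_0(\gamma,\alpha):=\|\alpha\|$ and

$$
F_k(\gamma,\alpha):=\mathbb E\min_z\Big[H_k(z)+\theta\sigma_c(z)+\varepsilon_ks(z)+\mathrm{Br}\,F_{k-1}\big((\eta^1,\alpha^1),(\eta^2,\alpha^2)\big)\Big].\tag{6}
$$

The minimum is over the points $z$ of the cube with the given coordinates $\gamma,\alpha$.

The weights have the form $2^{-n}$, where $n$ has polynomially many bits. So each level adds polynomially many stages, and $F_r$ is a program of bounded width that can be constructed in polynomial time.

**Proposition 10.** *For $0\leqslant k\leqslant r$ and every gate $g$, we have $F_k\big(P(g),P(\nu_k(g))\big)\leqslant0$. Moreover, for all $\gamma,\alpha\in[0,1]^2$,*

$$
F_k(\gamma,\alpha)\geqslant\delta\varepsilon_k\|\alpha-P(\nu_k(g))\|-\omega\|\gamma-P(g)\|-k\kappa.\tag{7}
$$

*Proof.* Both statements are clear for $k=0$. Assume them for $k-1$.

For the upper bound, choose for each $c$ the point of $S_k$ given by (4). The test vanishes there. The branching term is nonpositive by Lemma 4(1). The two other terms have mean zero by Lemma 9.

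For the lower bound, fix $c$ and a feasible $z$, and put

$$
\tau=H_k(z),\qquad e_p=\|p-P(u)\|,\qquad e_\gamma=\|\gamma-P(g)\|,\qquad e_\alpha=\sum_{i=1}^2\|\alpha^i-P(\nu_{k-1}(h^i))\|.
$$

We bound the last three terms of (6) in turn.

*Branching.* Applying (2) with the condition $p=P(u)$ gives $\|\eta^i-P(h^i)\|\leqslant K(\tau+e_p)$. The minorants (7) of $F_{k-1}$ for the gates $h^1$ and $h^2$ are $2\omega$-Lipschitz. By Lemma 4(2), the branching term is at least

$$\tfrac12\delta\varepsilon_{k-1}e_\alpha-\omega K(\tau+e_p)-(k-1)\kappa-2\omega^2.$$

*Sampling.* By (2), $z$ is within $K\tau$ of $S_k$. In particular $\operatorname{dist}(\alpha,\Pi)\leqslant K\tau$. Lemma 9(1), applied at a nearest point of $S_k$, gives

$$\sigma_c(z)\geqslant\bar\sigma_c(P(u))+\Delta e_p-6K\tau.$$

*Scoring.* By (2), $z$ is within $K(\tau+e_p+e_\gamma+e_\alpha)$ of a point $z'\in S_k$ satisfying (4). If $\alpha'$ is its announcement, then $s(z')=\bar s(\alpha')$. The Lipschitz bounds on $s$ and $\bar s$ give

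$$s(z)\geqslant\bar s(\alpha)-17K(\tau+e_p+e_\gamma+e_\alpha).$$

Add these bounds with their weights and use (5). The coefficient of $e_\alpha$ is nonnegative. The coefficient of $\tau$ is at least $1-6\theta K-2\omega K\geqslant\frac12$. So the bracket in (6) is at least

$$
\theta\bar\sigma_c(P(u))+\varepsilon_k\bar s(\alpha)+\frac{\operatorname{dist}(\alpha,\Pi)}{2K}+(\theta\Delta-2\omega K)e_p-\omega e_\gamma-(k-1)\kappa-2\omega^2.
$$

Only the term in $e_p$ still depends on the choice of $z$. As $e_p\leqslant1$, it is at least $-2\omega K\,\mathbf 1_{\Delta<2\omega K/\theta}$. The expectation of this quantity is at least

$$-\frac{8\omega^2K^2}{\theta\delta}=-\frac\kappa2.$$

Thus the gain from distorting the sample is of second order in $\omega$.

Finally, $2\omega^2\leqslant\kappa/2$, and $10\varepsilon_k\leqslant1/(2K)$ by (5). Taking expectations and applying Lemma 9 gives (7). ∎

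*Proof of hardness in Theorems 2 and 3.* Consider the simple MSLP with value

$$
\mathrm{val}=\min_\alpha\Big[F_r(P(0),\alpha)+\delta\varepsilon_r\big(\tfrac14+\tfrac\delta2-\alpha_1\big)\Big],
$$

and write $\nu=\nu_r(0)$.

If $a_r(0^N)=1$, then $\nu\geqslant\frac14+\delta$. The choice $\alpha=P(\nu)$ gives $\mathrm{val}\leqslant-\frac12\delta^2\varepsilon_r<0$.

If $a_r(0^N)=0$, then $\nu\leqslant\frac14$. By (7) and (5),

$$\mathrm{val}\geqslant\delta\varepsilon_r\big(\tfrac14+\tfrac\delta2-\nu\big)-r\kappa\geqslant\tfrac14\delta^2\varepsilon_r>0.$$

Taking $r=m$ proves hardness in Theorem 2.

For Theorem 3, take $r=1$ and use the two-valued law of Lemma 4 in every branching stage. All the estimates remain valid, since they use branching only through that lemma. The only continuous coefficient left is the one in (6). ∎

## 5. The matching upper bound

We return to the general model of Section 1.1. Let $L$ be the encoding length and $n=\max_tn_t$, so that $n,T\leqslant L$.

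### 5.1. Reduction to a finite grid

The following lemma is a quantitative form of the fact, proved in [FGL24], that the $V_t$ are affine on complexes that do not depend on the cost distributions. We include a direct proof.

Put $h_t=(2n+2)^{T+1-t}L$. Let $\mathcal A_t$ be the set of affine forms on $\mathbb R^{n_{t-1}}$ with integer coefficients at most $2^{h_t}$ in absolute value. A *cell* of $\mathcal A_t$ is a maximal set on which all these forms have constant sign.

Let $G_0=\{x_0\}$. For $t\geqslant1$, let $G_t$ be the set of points of $[0,1]^{n_t}$ with a common denominator at most $2^{L+2tnh_1}$.

**Lemma 11.** *The functions $V_t$ and $\hat V_t(\cdot,\xi)$ are polyhedral. On each cell of $\mathcal A_t$ they are affine or identically $+\infty$. For $x\in G_{t-1}$,*

$$
V_t(x)=\mathbb E\min\{\boldsymbol c_t^\top y+V_{t+1}(y)\mid y\in G_t,\ \boldsymbol A_ty+\boldsymbol B_tx\leqslant\boldsymbol b_t\}.\tag{8}
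$$

*Proof.* We argue by backward induction. Let $\mathcal H$ consist of the forms of $\mathcal A_{t+1}$, in the variable $y$, and of the constraints of all scenarios of stage $t$, with denominators cleared. These are integer forms in $(x,y)$ with coefficients at most $2^{h_{t+1}}$. For each set $I$ of $n_t$ forms with linearly independent $y$-parts, let $y_I(x)$ be their common zero. It is affine in $x$.

Fix $x$ and $\xi$. The feasible points of finite cost form a union of closures of bounded cells cut out by $\mathcal H$. The objective is affine on each closure. So the minimum, if finite, is attained at some $y_I(x)$.

For $\psi\in\mathcal H$, Cramer's rule shows that $\psi(x,y_I(x))$ is a constant multiple of an integer form with coefficients at most

$$(n+1)!\,2^{(n+1)h_{t+1}}\leqslant2^{h_t}.$$

As $x$ ranges over a cell of $\mathcal A_t$, the feasibility of $y_I(x)$ is therefore constant, and $y_I(x)$ stays in one cell of $\mathcal A_{t+1}$.

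On that cell, $\hat V_t(\cdot,\xi)$ is thus either $+\infty$ or a minimum of finitely many affine functions. Which case occurs does not depend on $c$. In the second case the function is both concave and convex, hence affine. It is polyhedral because $V_{t+1}$ is, so it is also affine on the closure of the cell. Taking expectations, the convex function $V_t$ is affine on the closure of each cell in its domain, and is therefore polyhedral.

Finally, if $x$ has common denominator $q$, then $y_I(x)$ has one at most $q\,n!\,2^{nh_1}\leqslant q\,2^{2nh_1}$. This gives (8). ∎

**Remark.** Consider a simple problem of bounded width with $L=T^{O(1)}$. By Lemma 11, the functions $\hat V_t(\cdot,\xi)$ have a common domain, on which they span a space of dimension at most $2^{2^{O(T)}}$. The mean of a random vector lies in the convex hull of its values. Carathéodory's theorem then gives a uniformly exact quantization with $2^{2^{O(T)}}$ atoms. So the doubly exponential growth in Theorem 1(1) is the worst possible.

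### 5.2. Evaluation by majority circuits

*Proof of membership in Theorem 2.* Call a quantity *admissible* if it is at most $2^{2^{\mathrm{poly}(L)}}$. The sizes of the grids $G_t$ are admissible. So is the number of tuples of $\mathrm{poly}(L)$ elements from a set of admissible size.

Iterated sums, iterated products and comparisons of binary integers have DLOGTIME-uniform majority circuits of constant depth and polynomial size [HAB02]. Represent rationals as unreduced fractions, with a flag for $+\infty$. The following operations then have uniform circuits of constant depth and admissible size:

- sums, products, quotients and comparisons of rationals, with admissibly many operands of admissible length;
- determinants of order at most $L$, by the Leibniz formula;
- quantification over an index set of admissible size.

We show that a bounded number of rounds of these operations computes the table of $V_t$ on $G_{t-1}$ from the table of $V_{t+1}$ on $G_t$.

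Treat all states and scenarios in parallel. By (8), we must average a function $\min_if_i$ over a box of dimension $d\leqslant L$, where the $f_i$ are admissibly many affine functions of the random coefficients. If there are none, return $+\infty$. If $d=0$, return their minimum. Otherwise proceed as follows.

1. Keep only the first occurrence of each function. The polytopes $C_i$ on which $f_i$ attains the minimum cover the box, with overlaps of measure zero.
2. List the vertices of $C_i$. To do so, solve each nonsingular system of $d$ of its defining equations by Cramer's rule and test feasibility.
3. Each nonempty face of $C_i$ is obtained by making at most $d$ inequalities tight. Compare faces through their vertices, keep the first description of each, and compute the average of its vertices.
4. List the strictly increasing chains of $d+1$ nonempty faces. The averages along these chains span the simplices of a barycentric subdivision of $C_i$. There is no such chain if $\dim C_i<d$.
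5. The integral of $f_i$ over a simplex is its value at the centroid times the volume, which is given by a determinant. Sum these integrals and divide by the volume of the box. Then average over the scenarios.

One stage multiplies bit lengths by an admissible factor, bounded independently of $t$. They remain admissible after $T\leqslant L$ stages. We obtain a circuit of admissible size and depth $O(T)$ that decides whether $\mathrm{val}<0$.

A gate is named by its stage, its role above, its tuple of indices, and its name within an arithmetic subcircuit. Names have $2^{\mathrm{poly}(L)}$ bits, and the wiring can be decided in time $2^{\mathrm{poly}(L)}$.

It remains to put the circuit in the form (1). We may assume that its gates are constants, NOT, OR and strict majority. Give each gate two names, differing in their last bit, and define $\Phi$ as follows.

- For a constant gate $g$, $\Phi$ is that constant.
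- For any other $g$, a pair of names that is not an input of $g$ contributes one $0$ and one $1$.
- An input with value $a$ contributes $(a,a)$ to a majority gate, $(a,1)$ to an OR gate, and $(1-a,1-a)$ to a NOT gate.

By induction, $a_k(g)$ is the value of $g$ as soon as $k$ exceeds its depth. Take $m$ to be a large enough polynomial and give the output gate the name $0^N$. ∎

## 6. Conclusion and perspectives

For the problems of Section 1.1, exact quantization is always possible, but its size can be doubly exponential in the horizon even in fixed dimension. No other rational scenario tree with the same optimal value avoids this, because that value is itself too long to write down. Deciding only its sign takes us from EXP to a complete problem for $\mathrm{CEXP(poly)}$.

Two questions remain open. We have not optimized $W$, which in Theorems 2 and 3 depends on a universal machine, and the smallest state dimension at which these results hold is unknown. Also, our cost vectors have at most one random coordinate. We do not know whether the hardness persists when every cost vector is uniform on a full-dimensional box.
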